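\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{A cascade perturbation forces positivity and ultrametricity of all
near-maximizers.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Panchenko showed that Talagrand's positivity principle holds for every
measure on the sphere, with a perturbation whose strength does not depend on
the dimension. We determine which overlap matrices a perturbation of
dimension-free size can exclude. From a Derrida-Ruelle cascade we build a
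random function $g$ on the sphere, not Gaussian but with $1$-subgaussian
values, such that for any deterministic function $H$ bounded above,
\emph{all} points within $\delta$ of the maximum of $H+g$ have nonnegative
and ultrametric overlaps up to an error $\eps$, except with probability
$L\delta/\eps^{64}$. The constant $L$ is absolute. For an arbitrary measure
perturbed by $vg$, this gives positivity and ultrametricity at the rate $1/v$,
which is optimal for fixed $\eps$. Conversely, no perturbation with
$1$-subgaussian values can exclude a nonnegative ultrametric overlap matrix
uniformly in $H$ and in the dimension.
\end{abstract}
\vspace{0.5cm}

\section{Introduction.}

Let $S$ be the unit sphere of $\Reals^N$. Given a symmetric matrix
$0\leq A\leq I$, we call $R(z,z')=z\cdot Az'$ the overlap of $z$ and $z'$ and
write $R_{l,l'}=R(z^l,z^{l'})$. The main case is $A=I$. The \emph{defect} of
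three points, not necessarily distinct, is
\begin{equation}
D(z^1,z^2,z^3)=\max\bigl(0,\min(R_{1,2},R_{1,3})\bigr)-R_{2,3}.
\label{defect}
\end{equation}
Thus $D\leq\eps$ combines positivity, $R_{2,3}\geq-\eps$, with
ultrametricity, $R_{2,3}\geq\min(R_{1,2},R_{1,3})-\eps$. Throughout, $L$ is an
absolute constant that may change from line to line.

To define the perturbation, map $S$ into the unit sphere of
$V=\bigoplus_{p=0}^4(\Reals^N)^{\otimes p}$ by
$\Phi(z)=5^{-1/2}(1,z,z^{\otimes2},z^{\otimes3},z^{\otimes4})$, and set
\begin{equation}
\lambda_j=j^8,\qquad t_j=\frac{1}{2j^2}\qquad(1\leq j\leq N).
\label{param}
\end{equation}
Take the rooted tree whose $j$th level is $\Nat^j$, $0\leq j\leq N$, and write
$\alpha|j$ for the ancestor at level $j$ of a leaf $\alpha\in\Nat^N$. The
children $\tau$ of each vertex of level $j-1$ receive weights $w_\tau$, which
are the points, in decreasing order, of a Poisson process on $\Reals$ with
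intensity $\lambda_je^{-\lambda_jx}dx$. Each of them also receives a centered
Gaussian vector $h_\tau\in V$ with covariance $t_jI$. All these processes and
vectors are independent. Let $W_\tau$ and $X_\tau$ be the sums of the weights
and of the vectors along the path from the root to $\tau$. We define
\begin{equation}
g(z)=\max_{\alpha\in\Nat^N}\bigl(W_\alpha+X_\alpha\cdot\Phi(z)\bigr)-C,
\label{g}
\end{equation}
where $C$ is the conditional expectation of the maximum given the weights,
which does not depend on $z$. We will see that $g$ is continuous and that, in
every dimension,
\begin{equation}
\e\exp\theta g(z)\leq\exp(\theta^2/2)
\quad\mbox{for all } z\in S,\ \theta\in\Reals.
\label{subg}
\end{equation}
A point $z$ is a \emph{$\delta$-maximizer} of a function $f$ if
$f(z)\geq\sup f-\delta$. Our main result is as follows.

\begin{theorem}\label{Th1}
Let $H:S\to[-\infty,\infty)$ be deterministic, bounded above and not
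identically $-\infty$, let $0\leq A\leq I$ be deterministic, and let $g$ be
given by (\ref{g}). For any $0<\eps\leq1$ and $\delta>0$, outside an event of
probability at most $L\delta/\eps^{64}$,
\begin{equation}
D(z^1,z^2,z^3)\leq\eps
\quad\mbox{for all $\delta$-maximizers $z^1,z^2,z^3$ of $H+g$.}
\label{main}
\end{equation}
The constant $L$ does not depend on $N$, $H$ or $A$.
\end{theorem}

This is a statement at zero temperature, and it implies one at positive
temperature. For a probability measure $\nu$ on $S$ and $v\geq1$, let
$\nu_{vg}$ be the probability measure proportional to $e^{vg}d\nu$.

\begin{corollary}\label{Cor1}
For any deterministic $\nu$ and $A$, any $0<\eps\leq1$ and any $v,x\geq1$,
\begin{equation}
\p\bigl(\nu_{vg}^{\otimes3}\{D>\eps\}\geq e^{-x}\bigr)
\leq\frac{Lx}{v\eps^{64}}
\qquad\mbox{and}\qquad
\e\,\nu_{vg}^{\otimes3}\{D>\eps\}\leq\frac{L}{v\eps^{64}}.
\label{gibbs}
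\end{equation}
\end{corollary}

By (\ref{subg}) and Jensen's inequality,
$0\leq\e\log\int e^{vg}d\nu\leq v^2/2$. The effect on the free energy
therefore obeys the same bound as for a Gaussian perturbation of variance
$v^2$.

Talagrand derived the positivity principle from the Ghirlanda-Guerra
identities \cite{GG} in Section 6.6 of \cite{SG}. Our starting point is the
note of Panchenko \cite{P07}, which proves the identities and the principle
uniformly over $\nu$ and $N$ for a Gaussian mixed $p$-spin perturbation, and
asks whether so much information is needed to obtain positivity. Panchenko
later proved that the identities also imply ultrametricity \cite{PUltra}.
These results say that the Gibbs mass of $\{D>\eps\}$ tends to zero. They
concern typical samples, and they pass to a limit without giving a rate. In
the quantitative part of Jagannath's construction of pure states \cite{Jag},
such a rate is taken as an assumption.

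More is known for particular models. Positivity with exponential bounds is
proved for certain mixed $p$-spin models in Section 14.10 of \cite{SG2} and in
\cite{Chen}. Aronow and Lopatto \cite{AL} prove ultrametricity of typical
samples in unperturbed even models, up to signs at zero field. Subag
\cite{Subag} finds ultrametric trees of near-optimal points in spherical
models. Theorem \ref{Th1} differs in that it constrains every triple of
near-maximizers of an arbitrary landscape, with polynomial dependence on all
parameters. Its proof does not use the Ghirlanda-Guerra identities.

One can also read Theorem \ref{Th1} as a dimension-free counterpart of the
isolation lemma \cite{MVV}. There a random perturbation leaves a single
optimizer, but the gap to its competitors shrinks with the dimension. For a
fixed gap, many distant near-maximizers may survive (see \cite{DEZ}), and
Theorem \ref{Th1} says that they can be made approximately ultrametric. The
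next result shows that one cannot exclude anything further.

\begin{theorem}\label{Th2}
Let $Q$ be a symmetric $n\times n$ matrix with entries in $[0,1]$ and unit
diagonal, such that $Q_{j,k}\geq\min(Q_{i,j},Q_{i,k})$ for all $i,j,k$. Given
$\eps,\delta>0$, the following holds for all $N\geq N_0(Q,\eps,\delta)$. For
any random function $\tilde g$ on $S$ that satisfies (\ref{subg}) there is a
deterministic $H$, equal to $-\infty$ outside a finite set, such that with
probability at least $1-\eps$ the function $H+\tilde g$ has
$\delta$-maximizers $z^1,\ldots,z^n$ with $z^i\cdot z^j=Q_{i,j}$.
\end{theorem}

Hence a Gram matrix of unit vectors can be removed from the near-maximizers,
uniformly in $H$ and $N$, by a perturbation satisfying (\ref{subg}) if and
only if it violates positivity or ultrametricity.

\medskip
{\it Example (Low-energy states of the Edwards-Anderson model).}
Take a graph with $n$ vertices and $m\geq1$ edges, and any Hamiltonian $H_n$
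on $\{-1,1\}^n$ independent of $g$. Send $\sigma$ to the unit vector
$z(\sigma)\in\Reals^{n+m}$ with coordinates $\sigma_i/\sqrt{2n}$ on the
vertices and $\sigma_i\sigma_j/\sqrt{2m}$ on the edges. When $A$ projects on
one of these two blocks, $2R$ is the site overlap or the link overlap. Fix
$0<a<1/4$ and add $n^{1/2-a}g(z(\sigma))$ to $H_n$. By (\ref{subg}) the
expected supremum norm of this term is at most $Ln^{1-a}$, so it does not
affect the ground state energy or the free energy per spin. By Theorem
\ref{Th1}, with probability at least $1-Ln^{-a/2}$, all configurations within
$n^{1/2-2a}$ of the maximum of the perturbed Hamiltonian have nonnegative and
ultrametric site and link overlaps, up to an error $2n^{-a/128}$.
\qed

{\it General remarks.}
(i) For $A=I$ and fixed $\eps<1$, the dependence on $\delta$ and $v$ is optimal
among all perturbations satisfying (\ref{subg}). Indeed, fix $z\in S$. Then
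$|g(z)-g(-z)|\leq4$ with probability at least $1/2$, so for $\delta\leq1$ this
difference falls in some interval of length $\delta$ with probability at least
$\delta/18$. For a suitable $H$ that is finite only at $\pm z$, both points are
then $\delta$-maximizers. The choice $\delta=1/v$ and $\nu\propto e^{vH}$
gives $\e\nu_{vg}^{\otimes3}\{D>\eps\}\geq1/(Lv)$. If $\nu$ is uniform on
$\{z,-z\}$, then $\nu_{vg}^{\otimes3}\{D>\eps\}\geq e^{-4v}/2$ with
probability at least $1/2$. So the exponent of order $v$ that (\ref{gibbs})
provides is also optimal. We have not tried to optimize the power $64$.

(ii) Since $g$ does not depend on $A$, it also synchronizes different
overlaps, by the argument of \cite{PMulti}. Let $R,R'$ correspond to $A,A'$,
and apply Theorem \ref{Th1} with accuracy $\eps/4$ to $R$, $R'$ and
$(R+R')/2$. Then no three $\delta$-maximizers satisfy both
$R_{1,2}>R_{1,3}+\eps$ and $R'_{1,3}>R'_{1,2}+\eps$. Otherwise we would have
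$R_{2,3}\leq R_{1,3}+\eps/4$ and $R'_{2,3}\leq R'_{1,2}+\eps/4$, and the defect
for $(R+R')/2$ would exceed $\eps/4$.

(iii) Theorem \ref{Th1} and Corollary \ref{Cor1} are proved only for the
perturbation (\ref{g}). We make no claim about the Gaussian perturbation of
\cite{P07} or about unperturbed models. Gaussian fields attached to a
Derrida-Ruelle cascade \cite{Ruelle} come from Guerra's interpolation
\cite{Guerra} in the form of \cite{ASS}. In the example of \cite{P07} such a
cascade is part of the system to be perturbed, whereas here it is the
perturbation.
\qed

{\it Sketch of the proof.}
By the invariance property of Bolthausen and Sznitman \cite{BS}, the tree can
be relabelled so that the near-optimal leaves are independent of the vectors
$X_\tau$, which become a Markov chain indexed by the tree. Each leaf $\alpha$
selects a point $Z_\alpha\in S$. Step $j$ of the chain reveals $Z_\alpha$ with
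signal-to-noise ratio $\lambda_j^2t_j$, much as in Eldan's stochastic
localization \cite{Eldan}. A related use of one branch of a cascade appears in
\cite{BM}. On the other hand, there are only about $e^{\lambda_j\delta}$
near-optimal vertices at level $j$. Since $\lambda_j^2t_j\gg\lambda_j$, a
large deviation bound for three fixed leaves extends to all near-optimal
leaves by chaining.

For the large deviation bound we borrow the geometric idea of \cite{PUltra}:
a triple with positive defect cannot survive repeated duplication of its
points. The new step is a duplication that works for exponentially rare
events. Let $p$ be the conditional probability of such an event given all
leaves but one. We weight the other leaves by $p^{1/2}$ instead of $p$, in the
spirit of the Franz-Parisi potential \cite{FP}. A single integration by parts
at the branching vertex then controls the overlap of two copies of the
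remaining leaf. The children of that vertex are held fixed in the
integration, and this is why no term depending on the dimension appears.
\qed

\section{Proofs.}

The facts about cascades that we need are collected in Lemma \ref{Lcasc} in
Appendix A. Applied to the function $|h_1+\cdots+h_N|$, the lemma shows that
only finitely many leaves have $W_\alpha+|X_\alpha|$ above any given number.
So $g$ is almost surely a maximum of finitely many polynomials, and it is
continuous. Given the weights, the maximum in (\ref{g}) is a finite supremum
of Gaussian variables with variances $\sum t_j<1$, and its law does not depend
on $z$. Gaussian concentration gives (\ref{subg}).

Let us fix $H$. Passing to its upper semicontinuous envelope preserves
$\sup(H+g)$ and can only add $\delta$-maximizers, so we assume that $H$ is
upper semicontinuous. Let $\varphi_j$ be the centered Gaussian density on $V$
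with covariance $t_jI$, and define
$$
F_N(x)=\max_{z\in S}\bigl(H(z)+x\cdot\Phi(z)\bigr),\qquad
F_{j-1}(x)=\frac1{\lambda_j}\log\int e^{\lambda_jF_j(x+h)}\varphi_j(h)\,dh.
$$
These functions are convex and $1$-Lipschitz, and all except $F_N$ are smooth.
From now on we use the labelling of the tree provided by Lemma \ref{Lcasc}(a).
Then $(X_\tau)$ is a Markov chain indexed by the tree, started at $0$, with
transition density
\begin{equation}
\rho_j(x,x')=e^{\lambda_j(F_j(x')-F_{j-1}(x))}\varphi_j(x'-x)
\label{rho}
\end{equation}
from level $j-1$ to level $j$. Moreover,
\begin{equation}
W_\alpha+F_N(X_\alpha)=F_0(0)+W'_\alpha,
\label{Wprime}
\end{equation}
where $(W'_\alpha)$ has the original law of $(W_\alpha)$ and is independent of
the chain.

Wherever $F_N$ is differentiable, hence almost everywhere, the maximizer $z(x)$
in its definition is unique and $\nabla F_N(x)=\Phi(z(x))$. We put
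$Z_\alpha=z(X_\alpha)$ and $R_{\alpha,\beta}=R(Z_\alpha,Z_\beta)$.
Differentiating the recursion shows that
\begin{equation}
\nabla F_j(x)\mbox{ lies in the convex hull of }\Phi(S)
\quad\mbox{for } j<N.
\label{hull}
\end{equation}
The \emph{split level} $\ell(\alpha,\beta)$ is the least $j$ such that
$\alpha|j\neq\beta|j$, with $\ell(\alpha,\alpha)=N+1$. For a vertex $\tau$ of
level $j$ with parent $\tau^-$, let
$$
Y_\tau=\frac{X_\tau-X_{\tau^-}}{\lambda_jt_j},\qquad
s_j=\lambda_j^2t_j=\frac{j^{14}}2.
$$
In any direction fixed in advance, $Y_\tau$ is an accurate estimate of
$\Phi(Z_\alpha)$ for each leaf $\alpha$ below $\tau$.

\begin{lemma}\label{L1}
Let $\alpha$ be a leaf and $\tau=\alpha|j$ with $j\geq1$. Conditionally on the
chain at all vertices other than $\tau$ and its descendants, for any $u\in V$,
\begin{equation}
\e\exp u\cdot\bigl(\Phi(Z_\alpha)-Y_\tau\bigr)\leq\exp\frac{|u|^2}{2s_j}.
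\label{reveal}
\end{equation}
\end{lemma}
{\it Proof.}
For $b\in V$ let $\Delta_i(b)=F_i(X_{\alpha|i}+b)-F_i(X_{\alpha|i})$. By
(\ref{rho}), averaging $\exp\lambda_i\Delta_i(b)$ over step $i$ of the chain
gives $\exp\lambda_i\Delta_{i-1}(b)$. Since $\lambda_j\leq\lambda_i$ for
$i\geq j$, Jensen's inequality shows that $\exp\lambda_j\Delta_i(b)$,
$j\leq i\leq N$, is a supermartingale. Next, the identity
$\varphi_j(h)e^{-b\cdot h/t_j}=\varphi_j(h+b)e^{|b|^2/2t_j}$ gives
\begin{equation}
\e\exp\lambda_j\bigl(\Delta_j(b)-b\cdot Y_\tau\bigr)=\exp\frac{|b|^2}{2t_j}.
\label{shift}
\end{equation}
Replacing $\Delta_j(b)$ by $\Delta_N(b)$ therefore does not increase the left
side. Finally, $\Delta_N(b)\geq b\cdot\Phi(Z_\alpha)$, and we take
$b=u/\lambda_j$.
\qed

The next lemma is the core of the argument. In its proof, ${\rm Ent}(\mu)$ is
the relative entropy of a probability $\mu$ with respect to $\p$. The standard
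inequality $\e_\mu\xi\leq{\rm Ent}(\mu)+\log\e e^\xi$ has two consequences. If
$\e e^{\theta\xi}\leq\exp(a\theta+\sigma^2\theta^2)$ for all $\theta\geq0$,
then
\begin{equation}
\e_\mu\xi\leq a+2\sigma\sqrt{{\rm Ent}(\mu)}.
\label{ent1}
\end{equation}
Also, for any event $B$,
\begin{equation}
\mu(B)\log\frac1{\p(B)}\leq{\rm Ent}(\mu)+\log2.
\label{ent2}
\end{equation}

\begin{lemma}\label{L2}{\rm (Duplication)}
Let $k\geq2$, $1\leq K\leq6k^{10}$ and $-1\leq a\leq c\leq1$. Let $\Lambda$ be
a set of leaves with $2\leq|\Lambda|\leq2k$ whose split levels are all at least
$k$, and let $\alpha\in\Lambda$. Let $B$ be an event determined by
$(Z_\beta)_{\beta\in\Lambda}$ with $\p(B)\geq e^{-K}$. Suppose that on $B$
each overlap $R_{\alpha,\beta}$, $\beta\in\Lambda\setminus\{\alpha\}$, is
within $1/k$ of $a$ or of $c$.

Then one can add to $\Lambda$ new leaves $\alpha_2,\ldots,\alpha_k$, keeping
all split levels at least $k$, so that the following holds. If
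$\alpha_1=\alpha$, $\bar Z=k^{-1}\sum_{i\leq k}Z_{\alpha_i}$, and $B_i$ is the
event $B$ with $Z_{\alpha_i}$ in place of $Z_\alpha$, then
\begin{equation}
\p\Bigl(B_1\cap\cdots\cap B_k\cap
\bigl\{R(\bar Z,\bar Z)\leq c+Lk^{-1/4}\bigr\}\Bigr)\geq e^{-6kK}.
\label{dup}
\end{equation}
\end{lemma}
{\it Proof.}
{\it Step 1.} We first change the measure. Let $j\geq k$ be the largest split
level between $\alpha$ and another leaf of $\Lambda$, and let
$\tau=\alpha|(j-1)$, which is not the root. The children of $\tau$ that lead to
$\Lambda$ are $\tau_0=\alpha|j$ and some others $\tau_1,\ldots,\tau_r$, where
$1\leq r<2k$. The only leaf of $\Lambda$ below $\tau_0$ is $\alpha$. Choose
$\alpha_2,\ldots,\alpha_k$ below $k-1$ distinct further children of $\tau$, and
let $\tau'=\alpha_2|j$.

Let $\GG$ be generated by the chain along the paths to
$\Lambda\setminus\{\alpha\}$. These paths contain $\tau$, so the $k$ branches
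from $\tau$ to the leaves $\alpha_i$ are i.i.d. given $\GG$. Let $p=\p(B|\GG)$
and define a probability $\mu$ by
$$
\frac{d\mu}{d\p}=\frac{p^{1/2}}{\e p^{1/2}}\prod_{i\leq k}\frac{I(B_i)}{p},
$$
the density being zero where $p=0$. Under $\mu$ the branches are still i.i.d.
given $\GG$. Let $\mu_n$ be the marginal of $\mu$ on $\GG$ and the first $n$
branches. Its density is given by the same formula with the product over
$i\leq n$. We have $\e p^{1/2}\geq\e p\geq e^{-K}$, and by Jensen's inequality
$\e_\mu\log p^{-1/2}\leq\log\e_\mu p^{-1/2}\leq K$. Therefore
\begin{equation}
{\rm Ent}(\mu_n)=(2n-1)\e_\mu\log p^{-1/2}-\log\e p^{1/2}\leq2nK.
\label{entmu}
\end{equation}

{\it Step 2.} We now integrate by parts. Let $f(q)=(q-a)^2(q-c)^2$. This
polynomial has degree four and bounded coefficients, and $|AZ_\alpha|\leq1$.
So there is a vector $u=u(Z_\alpha)\in V$ with $|u|\leq L$ such that
$$
u\cdot\Phi(z)=f\bigl(R(Z_\alpha,z)\bigr)\quad\mbox{for all } z\in S.
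$$
Let $m=\nabla F_{j-1}(X_\tau)$. Since $f\geq0$, (\ref{hull}) gives
$u\cdot m\geq0$.

Consider the joint Lebesgue density under $\mu_1$ of the chain along the paths
to $\Lambda$. Regard it as a function of $x=X_\tau$, with the values at all
other vertices held fixed. Neither $u$ nor $I(B)$ depends on $x$, since they
are determined by the values at the leaves. Unless it vanishes identically,
this function is proportional to
\begin{equation}
\pi(x)\,p(x)^{-1/2}\prod_{l=1}^r\rho_j(x,X_{\tau_l}),
\quad\mbox{where}\quad
\pi(x)=\rho_{j-1}(X_{\tau^-},x)\,\rho_j(x,X_{\tau_0}).
\label{dens}
\end{equation}
Here $p(x)=\int\rho_j(x,x')\psi(x')dx'$, where $\psi(x')\in[0,1]$ is the
probability of $B$ given $X_{\tau_0}=x'$ and the other leaves of $\Lambda$.
The function $\psi$ does not depend on $x$, so $p(x)$ is smooth and positive.
By (\ref{rho}),
$$
\nabla_x\log\rho_j(x,X_{\tau_l})=\lambda_j(Y_{\tau_l}-m),\qquad
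\nabla_x\log p=\lambda_j\bigl(\e_\mu(Y_{\tau'}|\GG)-m\bigr).
$$
Let $U=\lambda_j^{-1}\nabla\log\pi(X_\tau)$. The increments of the chain have
exponential moments under $\p$, so by (\ref{entmu}) all these gradients are
$\mu$-integrable. Hence the derivative of (\ref{dens}) in the direction $u$ has
integral zero. As $u$ and $Y_{\tau'}$ are independent under $\mu$ given $\GG$,
this means that
$$
\e_\mu\,u\cdot\Bigl(U+\sum_{l=1}^r(Y_{\tau_l}-m)-\frac12(Y_{\tau'}-m)\Bigr)=0.
$$
The coefficient of $u\cdot m$ is $1/2-r<0$, and so
\begin{equation}
\frac12\,\e_\mu\,u\cdot Y_{\tau'}
\leq\e_\mu\,u\cdot U+\sum_{l=1}^r\e_\mu\,u\cdot Y_{\tau_l}.
\label{ibp}
\end{equation}

{\it Step 3.} Let us estimate the terms in (\ref{ibp}). Note that
$\sqrt{K/s_j}\leq L/k^2$. For $1\leq l\leq r$ pick $\beta_l\in\Lambda$ below
$\tau_l$. Since $\alpha$ is not below $\tau_l$, Lemma \ref{L1} applies at
$\tau_l$ to all real multiples of $u$. By (\ref{ent1}), (\ref{entmu}) and the
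assumption on $B$,
$$
\e_\mu\,u\cdot Y_{\tau_l}\leq\e_\mu f(R_{\alpha,\beta_l})+\frac L{k^2}
\leq\frac L{k^2}.
$$
In the same way, using $\mu_2$,
$$
\e_\mu\,u\cdot Y_{\tau'}\geq\e_\mu f(R_{\alpha_1,\alpha_2})-\frac L{k^2}.
$$
Under $\p$, the conditional density of $X_\tau$ given $X_{\tau^-}$,
$X_{\tau_0}$ and $Z_\alpha$ is proportional to $\pi$. Up to an additive
constant,
$$
\log\pi(x)=-(\lambda_j-\lambda_{j-1})F_{j-1}(x)
-\frac{|x-X_{\tau^-}|^2}{2t_{j-1}}-\frac{|x-X_{\tau_0}|^2}{2t_j}.
$$
Since $F_{j-1}$ is $1$-Lipschitz and $t_{j-1}\geq t_j$, for every $b\in V$,
$$
\log\frac{\pi(X_\tau+b)}{\pi(X_\tau)}
\geq\lambda_j\,b\cdot U-2(\lambda_j-\lambda_{j-1})|b|-\frac{|b|^2}{t_j}.
$$
The ratio on the left has conditional expectation one. Taking
$b=\theta u/\lambda_j$ with $\theta\geq0$, and using
$1-\lambda_{j-1}/\lambda_j\leq8/j$, we get
$$
\e\exp(\theta u\cdot U)\leq\exp\Bigl(\frac{L\theta}j+\frac{L\theta^2}{s_j}\Bigr).
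$$
So $\e_\mu\,u\cdot U\leq L/k$ by (\ref{ent1}). As $r<2k$, (\ref{ibp}) now gives
\begin{equation}
\e_\mu f(R_{\alpha_1,\alpha_2})\leq L/k.
\label{fsmall}
\end{equation}

{\it Step 4.} Because $a\leq c$, we have $(q-c)_+^4\leq f(q)$. By
(\ref{fsmall}) and the symmetry between the branches,
$$
\e_\mu\bigl(R(\bar Z,\bar Z)-c\bigr)_+
\leq\frac2k+\e_\mu(R_{\alpha_1,\alpha_2}-c)_+\leq Lk^{-1/4}.
$$
All the events $B_i$ hold $\mu$-almost surely. By Markov's inequality, the
event in (\ref{dup}) thus has $\mu$-probability at least $1/2$ for a suitable
$L$. By (\ref{ent2}) and (\ref{entmu}), its $\p$-probability is at least
$\exp(-4kK-2\log2)\geq e^{-6kK}$.
\qed

We can now treat three fixed leaves.

\begin{lemma}\label{L3}
There is an absolute constant $L_1$ such that for any $2\leq k\leq N$ and any
leaves $\alpha,\beta,\gamma$, not necessarily distinct, the following two
statements hold with probability at least $1-Lk^3e^{-k^9}$.
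\begin{enumerate}
\item[(a)] If $\alpha|k=\beta|k\neq\gamma|k$, then
$|R_{\alpha,\gamma}-R_{\beta,\gamma}|\leq k^{-2}$.
\item[(b)] If all split levels of the three leaves are at least $k$, then
$D(Z_\alpha,Z_\beta,Z_\gamma)\leq L_1k^{-1/8}$.
\end{enumerate}
\end{lemma}
{\it Proof.}
(a) Take $u=u(Z_\gamma)$ with $u\cdot\Phi(z)=R(z,Z_\gamma)$ and $|u|^2\leq5$.
By Lemma \ref{L1}, each of $R_{\alpha,\gamma}$ and $R_{\beta,\gamma}$ is within
$k^{-2}/2$ of $u\cdot Y_{\alpha|k}$, except with probability
$2\exp(-k^{10}/80)\leq Le^{-k^9}$.

(b) Below, $a,b,c$ range over the multiples of $1/k$ in $[-1,1]$, and $\approx$
means equality up to $1/k$. First take two distinct leaves of the triple, say
$\alpha$ and $\beta$, and suppose that
$$
\p(R_{\alpha,\beta}\approx c,\ R_{\beta,\beta}\approx b)\geq e^{-k^9}.
$$
Apply Lemma \ref{L2} to $\alpha$ with $a=c$. With positive probability, the
resulting vector $\bar Z$ satisfies $R(\bar Z,\bar Z)\leq c+Lk^{-1/4}$ and
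$R(\bar Z,Z_\beta)\approx c$, while $R_{\beta,\beta}\approx b$. Since
$R(\bar Z,\bar Z)\geq0$ and $R(\bar Z-Z_\beta,\bar Z-Z_\beta)\geq0$, it follows
that $-Lk^{-1/4}\leq c\leq b+Lk^{-1/4}$. The pairs $(b,c)$ that violate this
have probability less than $e^{-k^9}$ each. So, except with probability
$Lk^2e^{-k^9}$,
\begin{equation}
-Lk^{-1/4}\leq R_{\alpha,\beta}\leq R_{\beta,\beta}+Lk^{-1/4}.
\label{pair}
\end{equation}
Applied to all ordered pairs, this proves (b) when two of the leaves coincide.
If all three coincide, the defect is zero.

Now let the leaves be distinct, and suppose that
$$
\p(R_{\alpha,\beta}\approx c,\ R_{\alpha,\gamma}\approx a,\
R_{\beta,\gamma}\approx b)\geq e^{-k^9}.
$$
After renaming the leaves we may assume $c\geq\max(a,b)$. Apply Lemma \ref{L2}
to $\alpha$. The event in (\ref{dup}) involves $k+2$ leaves and has probability
at least $\exp(-6k^{10})$. On it, the overlap of $Z_\beta$ with each of the
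other points is within $1/k$ of $b$ or $c$. So we can apply Lemma \ref{L2}
again, to this event and the leaf $\beta$. With positive probability, the
averages $\bar Z$ and $\bar Z'$ of the two families of copies satisfy
$$
R(\bar Z,\bar Z)\leq c+Lk^{-1/4},\qquad
R(\bar Z',\bar Z')\leq c+Lk^{-1/4},
$$
$$
R(\bar Z,\bar Z')\approx c,\qquad
R(\bar Z,Z_\gamma)\approx a,\qquad R(\bar Z',Z_\gamma)\approx b.
$$
Then $R(\bar Z-\bar Z',\bar Z-\bar Z')\leq Lk^{-1/4}$, and the Cauchy-Schwarz
inequality for the form $R$ gives $|a-b|\leq Lk^{-1/8}$. There are $(2k+1)^3$
triples $(a,b,c)$. Hence, except with probability $Lk^3e^{-k^9}$, the two
smallest of the three overlaps differ by at most $Lk^{-1/8}$. Together with
(\ref{pair}), this proves (b).
\qed

{\it Proof of Theorem \ref{Th1}.}
It is enough to prove (\ref{main}) with $5\eps$ in place of $\eps$, and we may
assume $180\delta\leq\eps^2$. Let $\TT$ be the finite tree formed by the leaves
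with $W'_\alpha\geq\max W'-\delta$ and their ancestors. It is independent of
the chain. Let $n_k$ be its number of vertices at level $k$, with $n_k=n_N$ for
$k>N$. The sequence $n_k$ is nondecreasing, and by Lemma \ref{Lcasc}(b), $n_k$
is geometric with mean $e^{\lambda_k\delta}$ for $k\leq N$.

{\it Step 1.} We reduce the problem to the points $Z_\alpha$ with
$\alpha\in\TT$. Let $z$ be a $\delta$-maximizer, and let $\alpha$ attain the
maximum in (\ref{g}) at $z$. Since
$\sup(H+g)+C=\max_\beta(W_\beta+F_N(X_\beta))$, (\ref{Wprime}) shows that
$\alpha\in\TT$ and that $z$ belongs to the set
$$
M_\alpha=\bigl\{z: H(z)+X_\alpha\cdot\Phi(z)\geq F_N(X_\alpha)-\delta\bigr\},
$$
which also contains $Z_\alpha$. Fix a leaf $\alpha$. For $i\leq N$ take $b_i$
in the degree one component of $V$ with
$b_i\cdot\Phi(z)=6\delta\sqrt N z_i/\eps$, and let
$\Gamma_i=\Delta_N(b_i)+\Delta_N(-b_i)$ in the notation of Lemma \ref{L1}. By
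convexity $\Gamma_i\geq0$, and for $z,z'\in M_\alpha$ we have
$\Gamma_i\geq b_i\cdot(\Phi(z)-\Phi(z'))-2\delta$. So if $M_\alpha$ has
diameter greater than $\eps$, then $\Gamma_i\geq4\delta$ for some $i$.

Put $x=\lambda_N\delta$ and $\omega=180\delta/(\eps^2N^5)\leq1$, so that
$|b_i|^2/2t_N=\omega x$. By (\ref{shift}) for $\pm b_i$ and the Cauchy-Schwarz
inequality, $\e\exp(\lambda_N\Gamma_i/2)\leq e^{\omega x}$. Markov's inequality
for the nonnegative variable $\exp(\lambda_N\Gamma_i/2)-1$ gives
$$
\p(\Gamma_i\geq4\delta)\leq\frac{e^{\omega x}-1}{e^{2x}-1}
\leq\frac{\omega(e^x-1)}{e^{2x}-1}\leq\omega e^{-x}.
$$
The expected number of leaves of $\TT$ is $e^x$. Hence, except with probability
$N\omega\leq180\delta/\eps^2$, every $\delta$-maximizer is within $\eps$ of
some $Z_\alpha$ with $\alpha\in\TT$. Moving three points by at most $\eps$
changes their defect by at most $4\eps$. It remains to show that the defect is
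at most $\eps$ on the leaves of $\TT$.

{\it Step 2.} We take a union bound over representatives. For each vertex
$\tau\in\TT$ choose a leaf $\tau^*$ of $\TT$ below or equal to $\tau$. If
$\tau$ is not a leaf, choose also an auxiliary leaf $\tau^\circ$ whose path
passes through a child of $\tau$ that is not in $\TT$. These choices are made
as functions of $\TT$. Let $\LL_k$ be the set of all leaves $\tau^*$ and
$\tau^\circ$ with $\tau$ of level at most $k$, so that $|\LL_k|\leq2(k+1)n_k$.

Let $j_1$ be the first level with $n_{j_1}\geq2$, or $\infty$ if there is
none. Let $\Omega$ be the event that statements (a) and (b) of Lemma \ref{L3}
hold for all $k$ with $\max(2,j_1)\leq k\leq N$ and all
$\alpha,\beta,\gamma\in\LL_{2k}$. A geometric variable $n\geq1$ with mean $e^y$
satisfies
$$
\e n^3I(n\geq2)=(1-e^{-y})\,\e(1+n)^3\leq Lye^{3y}.
$$
We use this for $n_{2k}$, where $y\leq\delta(2k)^8$. Since $\TT$ is independent
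of the chain and $\delta\leq1$,
$$
\p(\Omega^c)\leq L\sum_{k\geq2}k^3e^{-k^9}\,\e|\LL_{2k}|^3I(n_{2k}\geq2)
\leq L\delta\sum_{k\geq2}k^{14}\exp(768k^8-k^9)\leq L\delta.
$$

{\it Step 3.} Suppose that $\Omega$ holds and $2\leq j_1\leq N$. For
$\alpha\in\LL_N$ let $\pi_k\alpha=(\alpha|k)^*$ if $k\leq N$ and
$\alpha|k\in\TT$, and let $\pi_k\alpha=\alpha$ otherwise. Then
$\pi_k\alpha\in\LL_k$, it agrees with $\alpha$ up to level $k$, and
$\pi_N\alpha=\alpha$. If $j_1\leq\ell(\alpha,\beta)\leq k$, we pass from
$\pi_i$ to $\pi_{i+1}$ for $k\leq i<N$, one leaf at a time, using (a) at level
$i$. This gives
\begin{equation}
|R_{\alpha,\beta}-R_{\pi_k\alpha,\pi_k\beta}|
\leq2\sum_{i\geq k}i^{-2}\leq\frac4k.
\label{chain}
\end{equation}

Take a leaf $\alpha\in\TT$ and leaves $\beta,\gamma\in\LL_N$ such that
\begin{equation}
j=\ell(\alpha,\gamma)=\ell(\beta,\gamma)\leq\ell(\alpha,\beta)=k,
\qquad j_1\leq j\leq N.
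\label{shape}
\end{equation}
We allow $\alpha=\beta$, in which case $k=N+1$. Any three leaves of $\TT$, not
all equal, can be named in this way. If $k\leq2j$, then (b) at level $j$
applies to the images of the three leaves under $\pi_k$. By (\ref{chain}), the
defect of $Z_\alpha,Z_\beta,Z_\gamma$, in any order, is then at most
$Lj^{-1/8}$. In particular, this settles the case $k=j$.

If $k>j$, then $\pi_j\alpha=\pi_j\beta$. So (\ref{chain}) and (b), both at
level $j$, give
\begin{equation}
|R_{\alpha,\gamma}-R_{\beta,\gamma}|\leq8/j,\qquad
R_{\alpha,\gamma}\geq-Lj^{-1/8}.
\label{isos}
\end{equation}
We claim that also
\begin{equation}
R_{\alpha,\beta}\geq R_{\alpha,\gamma}-Lj^{-1/8}.
\label{mono}
\end{equation}
For $k\leq2j$ this follows from (\ref{isos}) and the bound on the defect just
proved. For $k>2j$, choose $r$ such that $2^rj<k\leq2^{r+1}j$, and set
$$
\gamma_0=\gamma,\qquad
\gamma_i=\bigl(\alpha|(2^ij-1)\bigr)^\circ\quad(1\leq i\leq r),\qquad
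\gamma_{r+1}=\beta.
$$
Then $\ell(\alpha,\gamma_i)=2^ij$ for $i\leq r$. The case already proved
applies to each triple $\alpha,\gamma_{i+1},\gamma_i$ and gives
$R_{\alpha,\gamma_{i+1}}\geq R_{\alpha,\gamma_i}-L(2^ij)^{-1/8}$. Summing over
$i$ proves (\ref{mono}). By (\ref{isos}) and (\ref{mono}), the defect is again
at most $Lj^{-1/8}$ in any order.

{\it Step 4.} We have shown that on $\Omega\cap\{2\leq j_1\leq N\}$ the defect
on the leaves of $\TT$ is at most $L_2j_1^{-1/8}$, for an absolute constant
$L_2\geq1$. If $j_1=\infty$, there is one leaf and the defect is zero. Finally,
$\p(j_1\leq k)=\p(n_k\geq2)\leq\delta k^8$ for all $k\geq1$, so
$$
\p\bigl(j_1\leq(L_2/\eps)^8\bigr)\leq\delta(L_2/\eps)^{64}.
$$
Adding this to the exceptional probabilities of Steps 1 and 2 completes the
proof.
\qed

{\it Proof of Corollary \ref{Cor1}.}
Let $(z_i,a_i)$ be a Poisson process on $S\times\Reals$ with intensity
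$\nu\otimes e^{-a}da$, independent of $g$, and let
$H(z)=v^{-1}\sup\{a_i:z_i=z\}$, with $\sup\emptyset=-\infty$. Given $g$, the
points $(z_i,a_i+vg(z_i))$ form a Poisson process with intensity proportional
to $\nu_{vg}\otimes e^{-a}da$. Keep those whose second coordinate is within $x$
of the largest one. Their number $n$ is geometric with mean $e^x$. Given $g$
and $n$, their first coordinates are i.i.d. with law $\nu_{vg}$, and all of
them are $(x/v)$-maximizers of $H+g$.

Let $m=\lceil e^x\rceil$. For $x\geq1$ we have
$\p(n\geq3m)=(1-e^{-x})^{3m-1}\geq e^{-12}$. If
$\nu_{vg}^{\otimes3}\{D>\eps\}\geq e^{-x}$, then one of $m$ independent triples
has defect above $\eps$ with probability at least $1/2$. Theorem \ref{Th1},
applied conditionally on $H$, now gives the first inequality in
(\ref{gibbs}). For $0<x<1$ the probability there is at most its value at
$x=1$. Integrating against $e^{-x}dx$ over $x>0$ gives the second inequality.
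\qed

{\it Proof of Theorem \ref{Th2}.}
Let $0=q_0<\cdots<q_r=1$ include all entries of $Q$. For each $j$, the relation
$Q_{i,i'}\geq q_j$ is an equivalence. So there are
$\alpha^1,\ldots,\alpha^n\in\{1,\ldots,n\}^r$ such that $Q_{i,i'}=q_j$, where
$j$ is the length of the common initial segment of $\alpha^i$ and
$\alpha^{i'}$. Let $M$ be a large integer and $N\geq rM^r$. Using orthonormal
vectors $e_{h_1,\ldots,h_j}$, define
$$
z(h_1,\ldots,h_r)=\sum_{j=1}^r\sqrt{q_j-q_{j-1}}\,e_{h_1,\ldots,h_j}\in S,
\qquad h_1,\ldots,h_r\in\{1,\ldots,M\}.
$$
Take a cascade of depth $r$ as in Appendix A, independent of $\tilde g$, with
exponents $\lambda_j=j\lambda$ and with marks uniform on $\{1,\ldots,M\}$. Let
$z_\alpha$ be the point defined by the marks along the path to $\alpha$, and
let $H(z)=\sup\{W_\alpha:z_\alpha=z\}$.

Conditionally on $\tilde g$, relabel the tree by Lemma \ref{Lcasc}(a) with
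$F_r=\tilde g(z(h_1,\ldots,h_r))$. Then $z_\alpha$ is a $\delta$-maximizer of
$H+\tilde g$ whenever $W'_\alpha\geq\max W'-\delta$. The law of
$(\lambda W'_\alpha)$ does not depend on $\lambda$. So we can fix
$\lambda=\lambda(n,r,\eps,\delta)$ such that, with probability at least
$1-\eps/2$, this inequality holds for all $\alpha\in\{1,\ldots,n\}^r$.

If siblings in the finite subtree leading to these leaves carry distinct
marks, the points $z_{\alpha^i}$ have Gram matrix $Q$. The law of the
relabelled marks on this subtree has a density $\rho$ with respect to the
uniform law, and $\rho$ is a product of a bounded number of factors
$\exp\lambda_j(F_j-F_{j-1})$. Let $\e$ average over $\tilde g$ and uniform
marks. By Jensen's inequality and (\ref{subg}),
$$
\e e^{\theta F_j}\leq\e e^{\theta F_r}\leq e^{\theta^2/2}
\quad\mbox{for } |\theta|\geq\lambda_r,\ 0\leq j\leq r.
$$
H\"older's inequality then bounds $\e\rho^2$ in terms of $n,r,\lambda$ only. By
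the Cauchy-Schwarz inequality, two siblings share a mark with probability at
most $C(n,r,\lambda)M^{-1/2}$, which is below $\eps/2$ for large $M$. Thus the
conclusion holds for the random $H$, and by Fubini's theorem it holds for one
of its realizations.
\qed

\appendix

\section{Two properties of cascades.}

The following facts are standard; see \cite{BS} and \cite{PBook}. We prove them
in the form used above. Take a tree of depth $r$ with any exponents
$0<\lambda_1<\cdots<\lambda_r$, and define $w_\tau$ and $W_\tau$ as in the
introduction. Give each vertex $\tau$ of level $j\geq1$ an independent mark
$h_\tau$ with law $P_j$. Starting from a function $F_r(h_1,\ldots,h_r)$, let
$$
F_{j-1}(h_1,\ldots,h_{j-1})
=\frac1{\lambda_j}\log\int e^{\lambda_jF_j(h_1,\ldots,h_j)}dP_j(h_j),
$$
and assume that all these functions are finite. Write $F(\tau)$ for the value
of $F_j$ at the marks along the path to a vertex $\tau$ of level $j$.

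\begin{lemma}\label{Lcasc}
(a) One can permute the children of each vertex, together with their subtrees,
so that the following holds. The numbers $w'_\tau=w_\tau+F(\tau)-F(\tau^-)$
have the original law of the weights and are independent of the marks. Given
the marks at earlier levels, the marks at level $j$ are independent with laws
$e^{\lambda_j(F_j-F_{j-1})}dP_j$. The sums $W'_\alpha$ of $w'$ along the paths
to the leaves satisfy $W_\alpha+F(\alpha)=F_0+W'_\alpha$.

(b) Almost surely, only finitely many leaves have $W_\alpha$ above any given
number. Let $n_j$ be the number of vertices of level $j$ that lead to a leaf
with $W_\alpha\geq\max W-\delta$. Then
$$
\p(n_j=n)=e^{-\lambda_j\delta}(1-e^{-\lambda_j\delta})^{n-1},\qquad n\geq1.
$$
\end{lemma}
{\it Proof.}
(a) We proceed from the root, conditioning on the levels before $j$. By the
mapping theorem, the pairs $(w'_\tau,h_\tau)$ attached to the children of a
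vertex of level $j-1$ form a Poisson process with intensity
$$
\lambda_je^{-\lambda_jx}dx\otimes e^{\lambda_j(F_j-F_{j-1})}dP_j.
$$
The second factor is a probability measure. So, after sorting the children by
$w'$, the marks are i.i.d. with this law and independent of the sorted points.
The sorting does not use the deeper levels and does not change their law. The
last identity is a telescoping sum.

(b) Given the earlier levels, the numbers $W_\tau$ at level $j$ form a Poisson
process with intensity $C_j\lambda_je^{-\lambda_jx}dx$, where $C_j$ is the sum
of $e^{\lambda_jW_\tau}$ over level $j-1$. Since $\lambda_j>\lambda_{j-1}$,
this sum is finite by induction, which proves the first claim.

For $\tau$ of level $j$, the largest value of $W_\alpha$ below $\tau$ equals
$W_\tau$ plus an independent variable, and these variables are i.i.d. So, given
the earlier levels, these largest values also form a Poisson process with
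intensity $C\lambda_je^{-\lambda_jx}dx$. Here $C<\infty$ because their maximum
$x^*$ is finite. Given $x^*$, the variable $n_j-1$ is Poisson with mean
$Ce^{-\lambda_jx^*}(e^{\lambda_j\delta}-1)$, and $Ce^{-\lambda_jx^*}$ is a
standard exponential variable. Averaging gives the geometric law.
\qed

\begin{thebibliography}{99}

\bibitem{ASS} Aizenman, M., Sims, R., Starr, S. (2003)
Extended variational principle for the Sherrington-Kirkpatrick spin-glass
model. {\it Phys. Rev. B} \textbf{68}, 214403.

\bibitem{AL} Aronow, P.M., Lopatto, P. (2026)
Overlap structure of mixed even $p$-spin models. arXiv:2609.17442.

\bibitem{BS} Bolthausen, E., Sznitman, A.-S. (1998)
On Ruelle's probability cascades and an abstract cavity method.
{\it Comm. Math. Phys.} \textbf{197}, 247-276.

\bibitem{BM} Boursier, J., Mourrat, J.-C. (2026)
Free energy of non-convex multi-species Ising spin glasses with external
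fields. arXiv:2610.18350.

\bibitem{Chen} Chen, W.-K. (2015)
Variational representations for the Parisi functional and the two-dimensional
Guerra-Talagrand bound. arXiv:1501.06635.

\bibitem{DEZ} Ding, J., Eldan, R., Zhai, A. (2015)
On multiple peaks and moderate deviations for the supremum of a Gaussian
field. {\it Ann. Probab.} \textbf{43}, 3468-3493.

\bibitem{Eldan} Eldan, R. (2013)
Thin shell implies spectral gap up to polylog via a stochastic localization
scheme. {\it Geom. Funct. Anal.} \textbf{23}, 532-569.

\bibitem{FP} Franz, S., Parisi, G. (1995)
Recipes for metastable states in spin glasses.
{\it J. Phys. I France} \textbf{5}, 1401-1415.

\bibitem{GG} Ghirlanda, S., Guerra, F. (1998)
General properties of overlap probability distributions in disordered spin
systems. Towards Parisi ultrametricity.
{\it J. Phys. A} \textbf{31}, 9149-9155.

\bibitem{Guerra} Guerra, F. (2003)
Broken replica symmetry bounds in the mean field spin glass model.
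{\it Comm. Math. Phys.} \textbf{233}, 1-12.

\bibitem{Jag} Jagannath, A. (2014)
Approximate ultrametricity for random measures and applications to spin
glasses. arXiv:1412.7076.

\bibitem{MVV} Mulmuley, K., Vazirani, U., Vazirani, V. (1987)
Matching is as easy as matrix inversion.
{\it Combinatorica} \textbf{7}, 105-113.

\bibitem{P07} Panchenko, D. (2007)
A note on Talagrand's positivity principle.
{\it Electron. Comm. Probab.} \textbf{12}, 401-410.

\bibitem{PUltra} Panchenko, D. (2013)
The Parisi ultrametricity conjecture.
{\it Ann. of Math. (2)} \textbf{177}, 383-393.

\bibitem{PBook} Panchenko, D. (2013)
The Sherrington-Kirkpatrick Model. Springer.

\bibitem{PMulti} Panchenko, D. (2015)
The free energy in a multi-species Sherrington-Kirkpatrick model.
{\it Ann. Probab.} \textbf{43}, 3494-3513.

\bibitem{Ruelle} Ruelle, D. (1987)
A mathematical reformulation of Derrida's REM and GREM.
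{\it Comm. Math. Phys.} \textbf{108}, 225-239.

\bibitem{Subag} Subag, E. (2018)
Free energy landscapes in spherical spin glasses. arXiv:1804.10576.

\bibitem{SG} Talagrand, M. (2003)
Spin Glasses: a Challenge for Mathematicians. Springer-Verlag.

\bibitem{SG2} Talagrand, M. (2011)
Mean Field Models for Spin Glasses, Volume II. Springer-Verlag.

\end{thebibliography}
\end{document}
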